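# Partial Least Squares with Several Responses: SIMPLS Is Minimax Optimal and NIPALS Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partial least squares regression with Hilbert-space inputs and several responses. Its two standard algorithms, SIMPLS and NIPALS, coincide for one response, and optimal rates have been known only in that case. We prove that early-stopped SIMPLS attains the minimax rate uniformly over all linear contrasts of the responses, with constants that do not depend on the number of responses. The result has no saturation in the smoothness, and it covers infinite-dimensional responses and targets outside the hypothesis space. In contrast, NIPALS misses the minimax rate by a polynomial factor already with two responses, whatever number of components is used.

## 1 Introduction

Let $H$ and $\mathcal Y$ be real separable Hilbert spaces, and let $(x,y)\in H\times\mathcal Y$ have an unknown law $\rho$ with $\|x\|\le1$. Given $n$ independent copies $(x_i,y_i)$, we look for an operator $W:\mathcal Y\to H$ with small risk
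$$
\mathbb E\|W^*x-y\|^2 .
$$
When $x$ is the feature vector of a bounded kernel, this is multi-output kernel regression.

Partial least squares (PLS) builds a subspace of $H$ one direction at a time, using the responses, and regresses all responses on that subspace. The number of directions is its only regularization parameter. Two algorithms are in standard use: NIPALS, also called PLS2 [11, 23], whose kernel version is due to [20], and SIMPLS [9].

For one response, both algorithms are the conjugate gradient method, and they can be analyzed through scalar orthogonal polynomials. For several responses they differ. Each new direction comes from a data-dependent combination of the responses, and no scalar polynomial describes the estimator. Moreover, one stopping time has to serve all responses. To our knowledge, it has been open whether either algorithm then attains optimal rates.

We answer this question for both algorithms. Let $\zeta$ be the source exponent, $\gamma$ the capacity exponent, and $q$ the effective dimension of the noise, with $2\zeta+\gamma>1$.

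- **SIMPLS is optimal.** When it is stopped as soon as its leading singular value falls below a threshold, its squared error in the worst response direction is $O(n^{-2\zeta/(2\zeta+\gamma)}+q/n)$. In particular, its excess risk has the minimax rate for every fixed number of responses.
- **NIPALS is not.** On some problems with two responses that satisfy the same assumptions, every NIPALS iterate has squared error larger than this by a power of $n$.

**Related Works.** For one response, kernel PLS is universally consistent [2]. Rates were proved in [1, 15, 21], and [12] compares its risk with that of gradient flow. Optimal rates for the closely related kernel conjugate gradient method were obtained in [3], and in [14] for targets outside the hypothesis space without unlabeled data. These rate analyses build on the theory of Nemirovskii [18] and Hanke [10].

For several responses, the consistency results we know of concern finite-dimensional models with a fixed number of components [7, 8]. Optimal rates with vector-valued responses are available for linear methods, namely ridge regression and spectral filters [6, 16].

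Our proof represents SIMPLS by vector-valued step functions. The correspondence between Krylov methods and Stieltjes strings is classical, and [24] uses a matrix version for block Lanczos quadrature. Lemma 4.4 below is an operator-weighted form of the criterion of Kac and Krein [13] and Muckenhoupt [17].

**Organization.** Section 2 defines the algorithms. Section 3 states the assumptions and results, and Section 4 proves them.

## 2 Learning with Multi-Response Partial Least Squares

### 2.1 Notations and Auxiliary Operators

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We write $(u\otimes v)z=\langle v,z\rangle u$, and $P_V$ for the orthogonal projection onto $V$. For $X\succeq0$, put $X_\lambda=X+\lambda I$ and $\|v\|_X^2=\langle Xv,v\rangle$.

Let $L^2$ be the space of square-integrable functions of $x$, and define $S:H\to L^2$ by $Sw=\langle w,\cdot\rangle$. Put
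$$
\mathcal T=S^*S,\qquad \mathcal L=SS^*,\qquad \mathcal N(\lambda)=\operatorname{tr}(\mathcal T\mathcal T_\lambda^{-1}).
$$
We identify the regression function $f_\rho(x)=\mathbb E[y\mid x]$ with the operator $F:\mathcal Y\to L^2$ given by $Fz=\langle f_\rho(\cdot),z\rangle$. The excess risk of $W$ is $\|SW-F\|_{HS}^2$. The largest excess risk among the contrasts $\langle y,z\rangle$ with $\|z\|=1$ is $\|SW-F\|^2$. These satisfy
$$
\|SW-F\|^2\le\|SW-F\|_{HS}^2\le\dim(\mathcal Y)\,\|SW-F\|^2. \tag{1}
$$
The empirical covariance and cross-covariance operators are
$$
A=\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad B=\frac1n\sum_{i=1}^nx_i\otimes y_i .
$$
The operator $A$ has finite rank, and $\operatorname{range}B\subseteq\operatorname{range}A$.

### 2.2 SIMPLS and NIPALS

Both algorithms generate subspaces $\{0\}=V_0\subset V_1\subset\cdots$ of $\operatorname{range}A$. The estimator $W_k$ with $k$ components is the least-squares fit with range in $V_k$. It is determined by
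$$
\langle v,AW_kz-Bz\rangle=0\qquad\text{for all }v\in V_k,\ z\in\mathcal Y. \tag{2}
$$

**Algorithm 1 (SIMPLS).** For $k=0,1,\dots$, let
$$
B_k=(I-P_{AV_k})B.
$$
Terminate if $B_k=0$. Otherwise choose a leading unit right singular vector $c_{k+1}$ of $B_k$, and set $u_{k+1}=B_kc_{k+1}$ and $V_{k+1}=V_k+\mathbb Ru_{k+1}$.

**Algorithm 2 (NIPALS).** Proceed in the same way with $B-AW_k$ in place of $B_k$.

The operator $B-AW_k$ is the cross-covariance of the data after the first $k$ scores have been regressed out, so Algorithm 2 is the usual deflation form of NIPALS. Both algorithms need only the Gram matrices of the inputs and of the responses. Our results hold for any way of breaking ties.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** The noise $\xi=y-f_\rho(x)$ satisfies
$$
\mathbb E\big[e^{\langle\xi,z\rangle}\mid x\big]\le e^{\langle\Gamma z,z\rangle/2}\qquad\text{for all }z\in\mathcal Y,
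$$
where $\Gamma\succeq0$, $\|\Gamma\|\le\sigma^2$ and $\operatorname{tr}\Gamma\le q\sigma^2$ for some $q\ge1$.

One can take $q=\dim\mathcal Y$ when this is finite, but $q$ may also be finite for infinite-dimensional responses.

**Assumption 2.** For some $\zeta,R>0$, we have $F=\mathcal L^\zeta G$ with $\|G\|\le R$. If $\zeta<1/2$, we also assume $\|f_\rho(x)\|\le M$ almost surely. If $\zeta\ge1/2$, we put $M=0$.

This says that every unit contrast satisfies the usual source condition. For $\zeta<1/2$, the target need not belong to the hypothesis space.

**Assumption 3.** For some $\gamma\in(0,1]$ and $c_\gamma>0$, we have $\mathcal N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

### 3.2 Results for SIMPLS

**Theorem 3.1.** *Under Assumptions 1 and 2, there are constants $C_0,C_1,C_2\ge1$, depending only on $\zeta$, with the following property. Let $n\ge2$, $\delta\in(0,1/2]$, $\lambda\in(0,1]$ and $\mathcal E$ satisfy*
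$$
n\lambda^{1\vee2\zeta}\ge C_0\log\frac n\delta,\qquad 
\mathcal E\ge(R+M)\lambda^\zeta+\sigma\sqrt{\frac{\mathcal N(\lambda)+q+\log(1/\delta)}n}. \tag{3}
$$
*Stop SIMPLS at the first index $\hat k$ for which*
$$
\|B_{\hat k}\|\le C_1\sqrt\lambda\,\mathcal E. \tag{4}
$$
*Then, with probability at least $1-\delta$, we have $\hat k\le C_2(\mathcal N(\lambda)+1)$ and*
$$
\|\mathcal L^{-a}(SW_{\hat k}-F)\|\le C_2\lambda^{-a}\mathcal E\qquad\text{for all }a\in[0,\zeta\wedge\tfrac12].
$$

The left side of (4) is the singular value that SIMPLS computes anyway. In (3), the noise dimension $q$ is added to the effective dimension $\mathcal N(\lambda)$ and does not multiply it.

**Corollary 3.2.** *Under Assumptions 1–3, let $2\zeta+\gamma>1$ and $\lambda=n^{-1/(2\zeta+\gamma)}$. Take equality in the condition on $\mathcal E$ in (3). For $n\ge n_0(\zeta,\gamma,\delta)$, with probability at least $1-\delta$,*
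$$
\|SW_{\hat k}-F\|^2\le C\Big(n^{-\frac{2\zeta}{2\zeta+\gamma}}+\frac qn\Big), \tag{5}
$$
*where $C$ depends only on $\zeta,R,M,\sigma,c_\gamma$. In particular, for any fixed number of responses the excess risk is $O(n^{-2\zeta/(2\zeta+\gamma)})$.*

For $q\le n$, neither term of (5) can be improved over the class of distributions that satisfy the assumptions.

The first term is the minimax rate for one response [4, 6]. To see that it is a lower bound for every $\zeta>0$, let $x$ be uniform on $D\asymp n^{\gamma/(2\zeta+\gamma)}$ orthogonal vectors with covariance eigenvalue $D^{-1/\gamma}$. Give $f_\rho$ the values $\pm D^{-\zeta/\gamma}$ and add Gaussian noise. Changing one sign costs $O(1)$ in Kullback–Leibler divergence, so Assouad's lemma applies. The second term is the cost of estimating a Gaussian mean in $\mathbb R^q$, which is the case of a constant input.

When the target has low rank, one final truncation, as in reduced-rank regression [5], replaces the factor $\dim\mathcal Y$ in (1) by the unknown rank.

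**Corollary 3.3.** *In the setting of Theorem 3.1, let $\Pi$ project onto the right singular vectors of $A_\lambda^{1/2}W_{\hat k}$ whose singular values exceed $C_2\mathcal E$. With probability at least $1-\delta$,*
$$
\|SW_{\hat k}\Pi-F\|_{HS}^2\le C_3\operatorname{rank}(F)\,\mathcal E^2,
$$
*where $C_3$ depends only on $\zeta$.*

**Remark 3.4.** As for the discrepancy rule in [14], the threshold in (4) depends on the parameters in the assumptions. Also, for targets of infinite rank, our optimality statement concerns the operator norm. We make no claim about the Hilbert–Schmidt norm in that case.

### 3.3 Results for NIPALS

**Theorem 3.5.** *Let $\zeta>0$ and $\gamma\in(0,1]$. There is $\omega>0$ with the following property. For every large $n$, some distribution with $\mathcal Y=\mathbb R^2$ satisfies Assumptions 1–3 with $\sigma=R=q=1$, $M\le1$ and $c_\gamma=3$, and its NIPALS iterates satisfy*
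$$
\min_k\|SW_k-F\|^2\ge n^{\omega}\,n^{-\frac{2\zeta}{2\zeta+\gamma}}
$$
*with probability tending to one as $n\to\infty$.*

By (1), the same lower bound holds for the excess risk. The minimum runs over the whole path, so no stopping rule can repair NIPALS. When $2\zeta+\gamma>1$, SIMPLS attains the minimax rate on these same distributions.

## 4 Proof

We first outline the argument for SIMPLS. Its directions are orthogonal with respect to $A$, and their ordinary inner products are those of step functions indexed by the squared singular values. This representation yields two facts that involve no dimension:

1. Once $\|B_k\|$ is small, $V_k$ approximates every ridge solution (Lemma 4.3).
2. While $\|B_k\|$ is above the threshold, $A$ is bounded below by a multiple of $\lambda$ on $V_{k+1}$ (Lemma 4.4 and Proposition 4.5).

Together they show that $W_{\hat k}$ is close to a linear combination of ridge estimators. For the statistical part, we follow [14] in using a spectral cut-off of the target and relative concentration of $A$ in operator norm. This is what covers $\zeta<1/2$.

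In Sections 4.1–4.5, $\lesssim$ hides constants that depend only on $\zeta$.

### 4.1 Operator Inequalities

**Lemma 4.1** (see [4, 14]). *Let $X,Y\succeq0$ be bounded operators. Then $\|X^sY^s\|\le\|XY\|^s$ for $s\in[0,1]$. If $\|X\|,\|Y\|\le1$ and $\beta>0$, then $\|X^\beta-Y^\beta\|\le C_\beta\|X-Y\|^{\beta\wedge1}$.*

We also use Hardy's inequality: for $\phi\in L^2((0,\infty);\mathcal Y)$,
$$
\int_0^\infty\Big\|\frac1\tau\int_0^\tau\phi\Big\|^2d\tau\le4\int_0^\infty\|\phi\|^2 . \tag{6}
$$

### 4.2 Step Functions and Some Notations

For the analysis, run SIMPLS to termination, and put
$$
\theta_j=\|B_{j-1}\|^2,\qquad d_j=\|u_j\|_A^2 .
$$
The $\theta_j$ are nonincreasing because the spaces $AV_j$ increase. Each $u_j$ is a nonzero element of $\operatorname{range}A$, so $d_j>0$. Since $u_j\perp AV_{j-1}$, the $u_j$ are $A$-orthogonal. Hence the algorithm terminates at some $\bar k\le\operatorname{rank}A$.

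**Lemma 4.2.** *For $i,j\le\bar k$,*
$$
B^*u_j=\theta_jc_j,\qquad \langle u_i,u_j\rangle=(\theta_i\wedge\theta_j)\langle c_i,c_j\rangle .
$$
*Moreover, $\operatorname{range}B\subseteq V_{\bar k}=AV_{\bar k}$.*

*Proof.* Since $I-P_{AV_{j-1}}$ is an orthogonal projection,
$$
B^*u_j=B_{j-1}^*B_{j-1}c_j=\theta_jc_j.
$$
For $i\le j$, the vector $u_i-Bc_i$ lies in $AV_{i-1}$ and is therefore orthogonal to $u_j$. Thus $\langle u_i,u_j\rangle=\langle c_i,B^*u_j\rangle=\theta_j\langle c_i,c_j\rangle$.

At termination, $\operatorname{range}B\subseteq AV_{\bar k}$. It follows that every $u_i$ lies in $AV_{\bar k}$. Comparing dimensions gives $V_{\bar k}=AV_{\bar k}$. ∎

By Lemma 4.2, the map $u_j\mapsto c_j\mathbf 1_{[0,\theta_j)}$ extends to a linear isometry from $V_{\bar k}$ into $L^2((0,\infty);\mathcal Y)$. The image of $v=\sum_ja_ju_j$ is
$$
\phi_v(\tau)=\sum_{j:\,\theta_j>\tau}a_jc_j,
$$
and we have
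$$
\|v\|^2=\int_0^\infty\|\phi_v\|^2,\qquad 
\langle u_j,v\rangle=\Big\langle c_j,\int_0^{\theta_j}\phi_v\Big\rangle,\qquad 
\|v\|_A^2=\sum_jd_ja_j^2. \tag{7}
$$
For $\theta>0$, define
$$
V(\theta)=\operatorname{span}\{u_j:\theta_j>\theta\},\qquad K(\theta)=\sum_{j:\,\theta_j>\theta}\frac{c_j\otimes c_j}{d_j}.
$$
If $\hat k$ is the first index with $\|B_{\hat k}\|\le\varepsilon$, then $V_{\hat k}=V(\varepsilon^2)$.

### 4.3 Deterministic Analysis

**Lemma 4.3.** *Let $\mu,\theta>0$, let $z\in\mathcal Y$ be a unit vector, and let $w=A_\mu^{-1}Bz$. There is $g\in V(\theta)$ such that*
$$
\|w-g\|_{A_\mu}^2\le\theta/\mu .
$$

*Proof.* By Lemma 4.2, $w\in V_{\bar k}$. Write $w=\sum_ja_ju_j$, and set
$$
\psi(\tau)=z-\mu\phi_w(\tau),\qquad \eta(\tau)=\int_0^\tau\psi,
$$
$$
I(\tau)=\int_0^\tau\|\psi\|^2,\qquad Q(\tau)=\mu\sum_{j:\,\theta_j\le\tau}d_ja_j^2 .
$$
Take the inner product of $Aw+\mu w=Bz$ with $u_j$. Lemma 4.2 and (7) give
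$$
d_ja_j=\langle c_j,\eta(\theta_j)\rangle. \tag{8}
$$

The function $\psi$ is a right-continuous step function, and its jump at $\tau$ is $\mu\sum_{j:\theta_j=\tau}a_jc_j$. Hence $\langle\eta,\psi\rangle$ has derivative $\|\psi\|^2$ between jumps. By (8), it has the same jumps as $Q$. It vanishes at zero, so
$$
\langle\eta(\tau),\psi(\tau)\rangle=I(\tau)+Q(\tau). \tag{9}
$$

Let $e_\tau=\sum_{j:\theta_j\le\tau}a_ju_j$, so that $w-e_\tau\in V(\tau)$. The function $\mu\phi_{e_\tau}(s)$ equals $\psi(\tau)-\psi(s)$ for $s<\tau$ and vanishes for $s\ge\tau$. By (7) and (9),
$$
\begin{aligned}
\mu\|e_\tau\|_{A_\mu}^2
&=Q(\tau)+\int_0^\tau\|\psi(\tau)-\psi(s)\|^2ds\\
&=\tau\|\psi(\tau)\|^2-I(\tau)-Q(\tau)\\
&\le\tau^2\frac d{d\tau}\Big(\frac{I(\tau)}\tau\Big),
\end{aligned}
$$
where the last line holds away from the jumps.

For large $\tau$ we have $\psi(\tau)=z$, so $I(\tau)/\tau\to1$. Therefore
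$$
\int_\theta^\infty\mu\|e_\tau\|_{A_\mu}^2\frac{d\tau}{\tau^2}\le1=\int_\theta^\infty\theta\,\frac{d\tau}{\tau^2}.
$$
Some $\tau\ge\theta$ thus satisfies $\mu\|e_\tau\|_{A_\mu}^2\le\theta$. Take $g=w-e_\tau\in V(\tau)\subseteq V(\theta)$. ∎

**Lemma 4.4.** *Let $\theta>0$ and $h=\sup_{\tau\ge\theta}\tau\|K(\tau)\|$. Then $h<\infty$, and*
$$
\|v\|^2\le4h\|v\|_A^2\qquad\text{for all }v\in V(\theta).
$$

*Proof.* The supremum is finite because $K$ is a finite sum that vanishes for large $\tau$.

Write $v=\sum_{\theta_j>\theta}a_ju_j$ and $\eta(\tau)=\int_0^\tau\phi_v$. By (7) and the Cauchy–Schwarz inequality,
$$
\|v\|^2=\sum_{\theta_j>\theta}a_j\langle c_j,\eta(\theta_j)\rangle\le\|v\|_A\sqrt Z,\qquad 
Z=\sum_{\theta_j>\theta}\frac{\langle c_j,\eta(\theta_j)\rangle^2}{d_j}.
$$
Write each square as the integral of its derivative over $(0,\theta_j)$. Since $\|K(\tau\vee\theta)\|\le h/\tau$ for all $\tau>0$, inequality (6) gives
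$$
Z=2\int_0^\infty\langle K(\tau\vee\theta)\eta(\tau),\phi_v(\tau)\rangle\,d\tau
\le2h\int_0^\infty\frac{\|\eta(\tau)\|}\tau\|\phi_v(\tau)\|\,d\tau\le4h\|v\|^2 .
$$
Combining the two displays proves the lemma. ∎

**Proposition 4.5.** *Let $\lambda>0$, and let*
$$
U=\sum_{l=1}^J\alpha_lA_{\mu_l}^{-1}B,\qquad \mu_l\ge\lambda,\qquad \Lambda\ge1\vee\sum_l|\alpha_l|.
$$
*Let $\varepsilon>0$ satisfy $\varepsilon\ge6\|B-AU\|$, and let $\hat k$ be the first index with $\|B_{\hat k}\|\le\varepsilon$. Then*
$$
\lambda\|v\|^2\le32\Lambda^2\|v\|_A^2\qquad\text{for all }v\in V_{\hat k}, \tag{10}
$$
*and*
$$
\|A_\lambda^{1/2}(W_{\hat k}-U)\|\le13\Lambda^2\varepsilon/\sqrt\lambda . \tag{11}
$$

*Proof.* Put $\theta=\varepsilon^2$, define $h$ as in Lemma 4.4, and fix a unit vector $z\in\mathcal Y$. Apply Lemma 4.3 to each term of $Uz$. For every $\tau>0$, this gives $g_\tau\in V(\tau)$ with
$$
\|Uz-g_\tau\|_{A_\lambda}\le\Lambda\sqrt{\tau/\lambda}. \tag{12}
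$$

*Step 1: proof of (10).* For $\tau\ge\theta$, let
$$
v_\tau=\sum_{\theta<\theta_j\le\tau}\frac{\theta_j\langle c_j,z\rangle}{d_j}u_j,\qquad 
E(\tau)=\sum_{\theta<\theta_j\le\tau}\frac{\theta_j^2\langle c_j,z\rangle^2}{d_j}.
$$
Lemma 4.2 gives $E(\tau)=\|v_\tau\|_A^2=\langle v_\tau,Bz\rangle$. The vector $v_\tau$ lies in $V(\theta)$ and is $A$-orthogonal to $g_\tau$. By (12) and Lemma 4.4,
$$
\begin{aligned}
E(\tau)&=\langle v_\tau,A(Uz-g_\tau)\rangle+\langle v_\tau,(B-AU)z\rangle\\
&\le\sqrt{E(\tau)}\Big(\Lambda\sqrt{\tau/\lambda}+\sqrt h\,\varepsilon/3\Big).
\end{aligned}
$$
Since $\varepsilon\le\sqrt\tau$, we obtain $E(\tau)\le\chi^2\tau$, where $\chi=\Lambda/\sqrt\lambda+\sqrt h/3$.

Now use $\theta_j^{-2}=2\int_{\theta_j}^\infty s^{-3}ds$. For $\tau\ge\theta$,
$$
\langle K(\tau)z,z\rangle\le2\int_\tau^\infty\frac{E(s)}{s^3}\,ds\le\frac{2\chi^2}\tau .
$$
Taking suprema over $z$ and $\tau$ gives $\sqrt h\le\sqrt2\,\chi$. As $\sqrt2/3<1/2$ and $h$ is finite, it follows that $h\le8\Lambda^2/\lambda$. Lemma 4.4 then yields (10).

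*Step 2: proof of (11).* Let $v=W_{\hat k}z-g_\theta\in V_{\hat k}$. By (2), (12) and (10),
$$
\begin{aligned}
\|v\|_A^2&=\langle v,A(Uz-g_\theta)\rangle+\langle v,(B-AU)z\rangle\\
&\le\Big(1+\frac{\sqrt{32}}6\Big)\frac{\Lambda\varepsilon}{\sqrt\lambda}\|v\|_A .
\end{aligned}
$$
Thus $\|v\|_A\le2\Lambda\varepsilon/\sqrt\lambda$. A second use of (10) gives $\|v\|_{A_\lambda}\le2\sqrt{33}\,\Lambda^2\varepsilon/\sqrt\lambda$. Add (12) with $\tau=\theta$, and take the supremum over $z$. ∎

### 4.4 Probabilistic Estimates

We use two known concentration results. In both, $C$ is a universal constant, $n\ge2$ and $\delta\le1/2$.

**Lemma 4.6** ([19, Lemma 1]). *Let $z_1,\dots,z_n$ be i.i.d. in a separable Hilbert space, with $\|z_1\|\le b$ and $\|\mathbb Ez_1\otimes z_1\|\le v$. With probability at least $1-\delta$,*
$$
\Big\|\frac1n\sum_iz_i\otimes z_i-\mathbb Ez_1\otimes z_1\Big\|\le C\Big(\sqrt{\frac{vb^2\log(n/\delta)}n}+\frac{b^2\log(n/\delta)}n\Big).
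$$

**Lemma 4.7.** *Let $a_1,\dots,a_n\in H$ be fixed, and put $\Omega=\sum_ia_i\otimes a_i$. Let $\xi_1,\dots,\xi_n$ be independent and satisfy the bound of Assumption 1. With probability at least $1-\delta$,*
$$
\Big\|\sum_ia_i\otimes\xi_i\Big\|\le C\sigma\sqrt{\operatorname{tr}\Omega+\|\Omega\|\big(q+\log(1/\delta)\big)}.
$$

*Proof.* The norm is the supremum of $\sum_i\langle a_i,v\rangle\langle\xi_i,z\rangle$ over $\|v\|,\|z\|\le1$. The increments of this process are sub-Gaussian in the canonical metric of the same process with $\xi_i\sim N(0,\Gamma)$.

That Gaussian process has variance at most $\|\Omega\|\|\Gamma\|$. By Chevet's inequality, its expected supremum is at most
$$
C\big(\sqrt{\|\Gamma\|\operatorname{tr}\Omega}+\sqrt{\|\Omega\|\operatorname{tr}\Gamma}\big).
$$
The claim follows from Talagrand's comparison inequality in its tail form; see [22, Sections 8.5–8.7]. For infinite-dimensional $\mathcal Y$, pass to the limit along increasing finite-dimensional subspaces. ∎

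Next we define a reference operator. Let $S=O\mathcal T^{1/2}$ be the polar decomposition, and set
$$
W_\star=\begin{cases}\mathcal T^{\zeta-1/2}O^*G,&\zeta\ge1/2,\\ \mathcal T^{\zeta-1/2}\mathbf 1_{[\lambda,\infty)}(\mathcal T)O^*G,&\zeta<1/2.\end{cases}
$$
In the first case, $SW_\star=F$. In the second, $F-SW_\star=\mathcal L^\zeta\mathbf 1_{[0,\lambda)}(\mathcal L)G$. Consequently,
$$
\|\mathcal L^{-a}(SW_\star-F)\|\le R\lambda^{\zeta-a}\quad(0\le a\le\zeta),\qquad 
\|W_\star\|\le R\lambda^{\zeta-1/2}\quad(\zeta\le\tfrac12). \tag{13}
$$
Put $\Xi=B-AW_\star$.

**Lemma 4.8.** *Under the conditions of Theorem 3.1 with $C_0$ large enough, the following hold together with probability at least $1-\delta$:*

1. $\frac12\mathcal T_\lambda\preceq A_\lambda\preceq\frac32\mathcal T_\lambda$;
2. $\|A-\mathcal T\|\le\lambda^\zeta$ *if* $\zeta>1$;
3. $\operatorname{tr}(AA_\lambda^{-1})\lesssim\mathcal N(\lambda)+1$;
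4. $\|A_\lambda^{-1/2}\Xi\|\lesssim\mathcal E$.

*Proof.* We apply five concentration bounds, each with failure probability $\delta/5$.

Parts 1 and 2 follow from (3) and Lemma 4.6, applied to $\mathcal T_\lambda^{-1/2}x_i$ and to $x_i$, respectively.

By Part 1, $\operatorname{tr}(AA_\lambda^{-1})\le\frac2n\sum_i\|\mathcal T_\lambda^{-1/2}x_i\|^2$. The summands lie in $[0,1/\lambda]$ and have mean $\mathcal N(\lambda)$. Bernstein's inequality and (3) give Part 3.

For Part 4, let $f_\lambda(x)=f_\rho(x)-W_\star^*x$, so that
$$
\Xi=\frac1n\sum_ix_i\otimes\xi_i+\frac1n\sum_ix_i\otimes f_\lambda(x_i).
$$
Condition on the inputs and apply Lemma 4.7 with $a_i=A_\lambda^{-1/2}x_i/n$. Then $\Omega=AA_\lambda^{-1}/n$, and by Part 3 the first sum contributes $\lesssim\mathcal E$.

The second sum vanishes almost surely if $\zeta\ge1/2$. If $\zeta<1/2$, then (13) gives
$$
\|\mathbb Ef_\lambda(x)\otimes f_\lambda(x)\|\le R^2\lambda^{2\zeta},\qquad \|f_\lambda(x)\|\le M+R\lambda^{\zeta-1/2}.
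$$
By the Cauchy–Schwarz inequality, Lemma 4.6, and $\log(n/\delta)/n\le\lambda\le\lambda^{2\zeta}$,
$$
\begin{aligned}
\Big\|A_\lambda^{-1/2}\frac1n\sum_ix_i\otimes f_\lambda(x_i)\Big\|^2
&\le\Big\|\frac1n\sum_if_\lambda(x_i)\otimes f_\lambda(x_i)\Big\|\\
&\lesssim R^2\lambda^{2\zeta}+(M+R\lambda^{\zeta-1/2})^2\lambda\lesssim\mathcal E^2 .
\end{aligned}
$$
This proves Part 4. ∎

### 4.5 Deriving the Results for SIMPLS

*Proof of Theorem 3.1.* We work on the event of Lemma 4.8. Let $J=\lceil\zeta+1/2\rceil$ and $\alpha_l=(-1)^{l-1}\binom Jl$. Partial fractions give
$$
\Phi(s):=\prod_{l=1}^J\frac{l\lambda}{s+l\lambda}=1-s\sum_{l=1}^J\frac{\alpha_l}{s+l\lambda}.
$$
Since $\Phi(s)\le J!\,\lambda^J(s+\lambda)^{-J}$ for $s\ge0$,
$$
\|A_\lambda^p\Phi(A)\|\lesssim\lambda^p\qquad(0\le p\le J). \tag{14}
$$
Let $U=\sum_l\alpha_lA_{l\lambda}^{-1}B$. Then
$$
B-AU=\Phi(A)(AW_\star+\Xi),\qquad U-W_\star=-\Phi(A)W_\star+\sum_l\alpha_lA_{l\lambda}^{-1}\Xi . \tag{15}
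$$

*Step 1.* We show that
$$
\|A_\lambda\Phi(A)W_\star\|\lesssim R\lambda^{\zeta+1/2}. \tag{16}
$$
Put $\beta=\zeta-1/2$, and note that $1+\beta\le J$.

- If $\zeta\le1/2$, use (13) and (14) with $p=1$.
- If $1/2<\zeta\le1$, Lemma 4.1 and Part 1 of Lemma 4.8 give $\|A_\lambda^{-\beta}\mathcal T^\beta\|\le2^\beta$. Use (14) with $p=1+\beta$.
- If $\zeta>1$, Lemma 4.1 and Part 2 of Lemma 4.8 give $\|\mathcal T^\beta-A^\beta\|\lesssim\lambda^{\zeta(\beta\wedge1)}\le\lambda^\beta$. Write $\mathcal T^\beta=A^\beta+(\mathcal T^\beta-A^\beta)$, and use (14) with $p=1+\beta$ and with $p=1$.

*Step 2.* From (14)–(16) and Part 4 of Lemma 4.8,
$$
\|B-AU\|\lesssim\sqrt\lambda\,\mathcal E,\qquad \|A_\lambda^{1/2}(U-W_\star)\|\lesssim\mathcal E.
$$
Choose $C_1$ so that $\varepsilon=C_1\sqrt\lambda\,\mathcal E$ is at least $6\|B-AU\|$. Proposition 4.5 with $\Lambda=2^J$ then gives, for $C_2$ large enough,
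$$
\|A_\lambda^{1/2}(W_{\hat k}-W_\star)\|\le\tfrac12C_2\mathcal E. \tag{17}
$$

*Step 3.* For $0\le a\le1/2$, Part 1 of Lemma 4.8 gives
$$
\|\mathcal L^{-a}Sv\|\le\|\mathcal T^{1/2-a}v\|\le\sqrt2\,\lambda^{-a}\|v\|_{A_\lambda}. \tag{18}
$$
The error bound follows from (17), (18) and (13), provided $C_2\ge4$.

Finally, by (10) and the min–max principle, $A$ has at least $\hat k$ eigenvalues that are at least $\lambda/(32\Lambda^2)$. Hence
$$
\hat k\le33\Lambda^2\operatorname{tr}(AA_\lambda^{-1})\lesssim\mathcal N(\lambda)+1.
$$
Enlarging $C_2$ if necessary completes the proof. ∎

*Proof of Corollary 3.2.* Since $2\zeta+\gamma>1\vee2\zeta$, the first condition in (3) holds for large $n$. It implies $\log(1/\delta)/n\le\lambda^{2\zeta}$. Assumption 3 gives $\mathcal N(\lambda)/n\le c_\gamma\lambda^{2\zeta}$. Apply Theorem 3.1 with $a=0$, and use (1) for the excess risk. ∎

*Proof of Corollary 3.3.* We may assume $r=\operatorname{rank}F<\infty$. If $Fz=0$, then $Gz\in\ker\mathcal L=\ker O^*$, and so $W_\star z=0$. Thus $\operatorname{rank}W_\star\le r$. By (17) and Weyl's inequality, $\operatorname{rank}\Pi\le r$.

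By the definition of $\Pi$, we have $\|A_\lambda^{1/2}W_{\hat k}(I-\Pi)\|\le C_2\mathcal E$. Together with (18) and Theorem 3.1, this gives $\|SW_{\hat k}\Pi-F\|\lesssim\mathcal E$. The operator $SW_{\hat k}\Pi-F$ has rank at most $2r$, which proves the claim. ∎

### 4.6 Deriving the Result for NIPALS

NIPALS selects the next response direction by the size of the least-squares gradient. After $t$ conjugate gradient steps, this gradient can exceed the minimal residual by a factor of order $\sqrt t$; see [10] for the relation between the two. We use this gap to make NIPALS fit the noise in one response before it starts on the other.

*Proof of Theorem 3.5.* All asymptotic notation refers to $n\to\infty$.

*Step 1: the distribution.* For a small $\omega_0>0$, put
$$
t=\lceil n^{\omega_0}\rceil,\qquad D=\big\lceil(t^\zeta n)^{\frac\gamma{2\zeta+\gamma}}\big\rceil,\qquad \kappa=\tfrac13t^{-1/\gamma},
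$$
$$
\lambda_0=\tfrac13D^{-1/\gamma},\qquad \lambda_i=\kappa\sin^2\frac{\pi i}{2t+1}\quad(1\le i\le t),
$$
$$
\lambda_\diamond=(D/n)^{1/(2\zeta)},\qquad m=D\lambda_0/n .
$$
Then $m\le1/n$ and $\lambda_\diamond/\lambda_0=O(\sqrt t)$.

As $\omega_0\to0$, the exponents of $n$ in $D$ and in $n/D$ tend to positive limits, while $1/\lambda_1$ is bounded by a fixed power of $t$. We can therefore fix $\omega_0$ so that, for large $n$,
$$
D\wedge(n/D)\ge t^9,\qquad \lambda_0\le\kappa t^{-4},\qquad 6t\lambda_1^{-1-2\zeta}\le n. \tag{19}
$$

Let $H$ have the orthonormal basis listed below. A basis vector $e$ is drawn with probability $p_e$, and the input is $x=\sqrt{\lambda_e/p_e}\,e$.

| Basis vector $e$ | $p_e$ | $\lambda_e$ | Response $y$ |
|---|---|---|---|
| $e_i$, $1\le i\le t$ | $1/(3t)$ | $\lambda_i$ | $(\sqrt{6tm/\lambda_i},\,0)$ |
| $e_l'$, $1\le l\le D$ | $1/(3D)$ | $\lambda_0$ | $(\pm1,\,0)$, with a fair random sign |
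| $e''$ | $1/3$ | $\lambda_\diamond$ | $(0,\,\sqrt{3D/n})$ |

For large $n$, we have $\|x\|\le1$ and $\|f_\rho(x)\|\le1$. Assumption 1 holds with $\Gamma=\operatorname{diag}(1,0)$. The eigenvalues of $\mathcal T$ are the $\lambda_e$, so
$$
\mathcal N(\lambda)\le\sum_e(\lambda_e/\lambda)^\gamma\le3\lambda^{-\gamma}.
$$
The two columns of $\mathcal L^{-\zeta}F$ have disjoint supports. Their squared norms are $2m\sum_{i=1}^t\lambda_i^{-1-2\zeta}\le1$ and $1$. Hence Assumption 2 holds with $R=1$.

*Step 2: the sample.* The operator $A$ is diagonal, and
$$
B=b\otimes(1,0)+b''\otimes(0,1),
$$
where $b\perp e''$ and $b''$ is a multiple of $e''$. Let $P'$ be the projection onto the span of the $e_l'$.

By (19), Chernoff's inequality and a union bound, all empirical frequencies equal $p_e(1+O(t^{-4}))$ with probability tending to one. Given such inputs, $\|P'b\|^2$ has mean $m(1+O(t^{-4}))$ and standard deviation $O(mD^{-1/2})=o(mt^{-4})$. Thus, with probability tending to one,
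$$
\langle b,e_i\rangle^2=2m(1+O(t^{-4})),\qquad \|P'b\|^2=m(1+O(t^{-4})),
$$
$$
\|b''\|^2=(1+o(1))\lambda_\diamond D/n=O(m\sqrt t), \tag{20}
$$
and the eigenvalues of $A$ are $\hat\lambda_e=\lambda_e(1+O(t^{-4}))$. We work on this event.

*Step 3: the gradient of the first response stays large.* Define the measure $\hat\nu$ by $\int g\,d\hat\nu=\langle g(A)b,b\rangle$, and let
$$
\nu=m\delta_0+2m\sum_{i=1}^t\delta_{\lambda_i}.
$$
Let $T_j$ be the Chebyshev polynomials. By discrete cosine orthogonality, the orthonormal polynomials of $\nu$ are
$$
\pi_0=((2t+1)m)^{-1/2},\qquad \pi_j(s)=\sqrt2\,\pi_0T_j(1-2s/\kappa)\quad(1\le j\le t).
$$
Hence every polynomial $g$ of degree at most $t$ satisfies $\max_{[0,\kappa]}g^2\le m^{-1}\int g^2d\nu$. Also, for $0\le j\le t$,
$$
\Theta_j:=\sup_{\deg g\le j}\frac{g(0)^2}{\int g^2d\nu}=\sum_{l=0}^j\pi_l(0)^2=\frac{2j+1}{(2t+1)m}.
$$

The measure $\hat\nu$ arises from $\nu$ by changing masses by a relative $O(t^{-4})$ and moving mass by a distance $O(\kappa t^{-4})$. Its support stays in $[0,\kappa]$, because $\kappa-\lambda_t$ is of order $\kappa t^{-2}$. Markov's polynomial inequality gives $|(g^2)'|\le8t^2\kappa^{-1}\max_{[0,\kappa]}g^2$ on this interval. Therefore, for $\deg g\le t$,
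$$
\Big|\int g^2d\hat\nu-\int g^2d\nu\Big|\le O(t^{-2})\,(2t+1)m\max_{[0,\kappa]}g^2\le O(t^{-1})\int g^2d\nu .
$$
Let $\hat\Theta_j$ and $\hat\pi_j$ be the corresponding objects for $\hat\nu$, with $\hat\Theta_{-1}=0$. We obtain $\hat\Theta_j=\Theta_j+O(1/(tm))$, and so, uniformly in $0\le j\le t$,
$$
\hat\pi_j(0)^2=\hat\Theta_j-\hat\Theta_{j-1}=O(1/(tm)).
$$

Let $\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$, and let $w_j$ be the least-squares fit of the first response on $\mathcal K_j$. The vector $r_j=b-Aw_j$ has the form $p(A)b$ with $\deg p\le j$ and $p(0)=1$, and it is orthogonal to $\mathcal K_j$. Hence $p=\hat\pi_j/\hat\pi_j(0)$. For a constant $c>0$, this gives
$$
\|r_j\|^2=\hat\pi_j(0)^{-2}\ge c\,tm\qquad(0\le j\le t). \tag{21}
$$

*Step 4: every iterate has a large error.* Suppose that NIPALS has $V_j=\mathcal K_j$ for some $j\le t$. Then
$$
B-AW_j=r_j\otimes(1,0)+b''\otimes(0,1),\qquad r_j\perp b''.
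$$
By (20) and (21), $\|r_j\|>\|b''\|$ for large $n$. The next direction is thus $\pm r_j$, and $V_{j+1}=\mathcal K_{j+1}$. By induction, $V_k=\mathcal K_k$ for all $k\le t+1$. For these $k$, the second response is predicted by zero, so
$$
\|SW_k-F\|^2\ge D/n .
$$

Now let $k\ge t+1$. The first column $w$ of $W_k$ is the $A$-orthogonal projection of $\bar w=A^{-1}b$ onto $V_k\supseteq\mathcal K_{t+1}$. Consider
$$
p(s)=(1-s/\lambda_0)\prod_{i=1}^t(1-s/\hat\lambda_{e_i}).
$$
This polynomial vanishes at each $\hat\lambda_{e_i}$. At each $\hat\lambda_{e_l'}$, its first factor is $O(t^{-4})$ and its other factors lie in $[0,1]$. Since $\bar w-p(A)\bar w\in\mathcal K_{t+1}$,
$$
\|w-\bar w\|_A\le\|p(A)\bar w\|_A\le\tfrac12\|P'\bar w\|_A .
$$
It follows that
$$
\|P'w\|_A^2\ge\tfrac14\|P'\bar w\|_A^2=\big(\tfrac14+o(1)\big)\frac m{\lambda_0}=\big(\tfrac14+o(1)\big)\frac Dn .
$$
The regression function vanishes on the inputs in the directions $e_l'$. Hence, for large $n$,
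$$
\|SW_k-F\|^2\ge\|P'w\|_{\mathcal T}^2\ge\frac D{5n}.
$$

In both cases,
$$
\|SW_k-F\|^2\ge\frac D{5n}\ge\frac15\,t^{\frac{\zeta\gamma}{2\zeta+\gamma}}\,n^{-\frac{2\zeta}{2\zeta+\gamma}} .
$$
The theorem follows with any positive $\omega<\omega_0\zeta\gamma/(2\zeta+\gamma)$. ∎
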